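# The Worst-Case Particle Threshold of the Reweighted Particle-Gradient Algorithm for Mixtures of Logistic Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

The reweighted particle-gradient algorithm (RPG) of Li, Zhang and Bing fits a mixture of logistic regressions by moving $M$ randomly placed particles and reoptimizing their weights. It converges globally once $M$ exceeds a threshold. We determine how this threshold depends, in the worst case, on the smallest mixing weight $w_0$, in every fixed dimension $d\ge3$. At the population level, under their separation and design conditions, order $w_0^{-d/2}\log(1/\delta)$ particles give failure probability at most $\delta$. We construct a covariate distribution and two fixed atoms for which the threshold has exactly this order. In the example, an initially dense cloud of particles leaves a fixed region containing the lighter atom and never returns.

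With $n$ observations and $1\ll M\ll n^{d/4}$, the construction yields a two-component mixture on which every iterate has squared error at least of order $M^{-4/d}$. Up to the statistical error, this accuracy is already guaranteed before any particle moves. For fixed data, we show that no function of the sample size, the dimension and the radii of the problem bounds the threshold.

## 1 Introduction

Mixtures of logistic regressions describe binary responses from a population whose members weigh the covariates differently. With $\sigma(t)=1/(1+e^{-t})$ and a mixing distribution $G$ on $\mathbb R^d$, the model is
$$
\mathbb P(Y=1\mid X=x)=p_G(x):=\int\sigma(x^\top\beta)\,dG(\beta).
$$
One reason for leaving $G$ unspecified is to detect small groups that disagree with the majority. Let $\mathcal B_r$ be the closed Euclidean ball of radius $r$. The sieve nonparametric maximum likelihood estimator (NPMLE) $\widehat G_r$ maximizes
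$$
\ell_n(G)=\frac1n\sum_{i=1}^n\big\{Y_i\log p_G(x_i)+(1-Y_i)\log(1-p_G(x_i))\big\}
$$
over the set $\mathcal P(\mathcal B_r)$ of distributions on $\mathcal B_r$. For bounded covariates and a true distribution $G^*\in\mathcal P(\mathcal B_r)$, Li, Zhang and Bing [2026], henceforth LZB, bound its squared error by order $(\log n)^{d+1}/n$.

A maximizer with at most $n+1$ atoms exists [Lindsay, 1983], but the atoms have to be found. Fixed-grid methods optimize weights on prespecified points [Fox et al., 2011], and the grid must be refined as the target accuracy improves. Particle methods also move the points, in the hope of avoiding this refinement [Chizat and Bach, 2018; Chizat, 2022; Yan et al., 2024].

LZB give strong guarantees for one such method, RPG. Once the number $M$ of particles exceeds a threshold $M_0$, their error bounds contain no term that depends on $M$. For a fixed dataset, $M_0$ depends on the data. For a finitely supported $G^*$, it depends on constants of the model, including the smallest weight. Whether moving the particles provably improves on a grid therefore depends on the size of $M_0$. The goal of this paper is to find that size in the worst case.

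### 1.1 Contributions

Our upper bounds hold in every fixed dimension. Our lower bounds hold for every fixed $d\ge3$ and all sufficiently large $M$ in the stated ranges, under covariate distributions that we construct. They are uniform in the admissible step size and in the frequency of reweighting.

**A sharp population-level threshold.** Theorems 1 and 2 show that the worst-case threshold for failure probability $\delta$ is
$$
M_0\asymp w_0^{-d/2}\log(1/\delta),
$$
where $w_0$ is the smallest weight and all other model constants are fixed. The lower bound uses $G^*=(1-w)\delta_a+w\delta_b$, with $a$, $b$ and the covariate distribution independent of $w$ and $M$. A fixed fraction of the particles starts near $b$. While the algorithm refines its fit to $a$, it removes all of them, and the missed component does not attract them back.

**No worst-case gain over the initial grid.** Theorem 3 shows that the worst-case squared error of RPG has order $M^{-4/d}$ whenever this exceeds $(\log n)^{d+1}/n$, for mixing distributions supported in a fixed smaller ball. The upper bound holds at iteration zero, and the lower bound holds at all iterations simultaneously.

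**The threshold for fixed data.** Theorem 4 gives datasets of one fixed size, with bounded covariates, whose thresholds are arbitrarily large. It also shows that the threshold can be at least of order $n^{d/4}$, with probability bounded away from zero, for data drawn from a single logistic regression.

Section 2 states the results and explains the arguments. The proofs are in the Appendix.

## 2 The particle threshold of RPG

### 2.1 The algorithm and its known guarantees

Write $|\cdot|$ for the Euclidean norm, $p^*=p_{G^*}$, and $P_Xf=\int f\,dP_X$. Let $\mathcal L=\mathbb E\ell_n$ be the population log-likelihood. The sample-level algorithm uses $\ell=\ell_n$, and the population-level algorithm uses $\ell=\mathcal L$. The *potential* of $G$ is
$$
g_G(z)=\mathsf E\left[\frac{Y-p_G(X)}{p_G(X)\{1-p_G(X)\}}\,\sigma(X^\top z)\right],
$$
where $\mathsf E$ is the sample average or the population expectation, respectively.

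RPG draws particles $\beta_1,\dots,\beta_M$ independently and uniformly from $\mathcal B_r$. It then alternates two operations on $G=\sum_j\omega_j\delta_{\beta_j}$.

1. *Reweighting.* Choose $\omega$ to maximize $\ell(G)$ over the simplex.
2. *Location updates.* With $\omega$ fixed, repeat $H$ times the simultaneous update $\beta_j\leftarrow\Pi_{\mathcal B_r}\{\beta_j+\eta\nabla g_G(\beta_j)\}$, where $\Pi_{\mathcal B_r}$ is Euclidean projection.

Particles of weight zero also move. The iterate $G_t$ is the distribution just after the $(t+1)$-th reweighting. Thus $G_0$ is the fixed-grid estimator on a random grid. Ties in the reweighting may be broken in any way.

For covariates in $\mathcal B_{R_X}$, call $\eta$ *admissible* if $0<\eta\le27\sigma(-rR_X)/(4R_X^2)$. This is the range in LZB's Theorems 5 and 6. **All our theorems hold for every $H\ge1$ and every admissible $\eta$, with constants independent of both.**

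The following are LZB's conditions for finite mixtures.

**Assumption 1.**

(i) $G^*$ has at most $K_0$ atoms $\beta_j^*\in\mathcal B_{r-\tau_0}$, each of weight at least $w_0$. They satisfy $|\beta_j^*-\beta_l^*|\ge s_-$ for $j\ne l$, and $|\beta_j^*+\beta_l^*|\ge s_+$ for all $j,l$. Here $\tau_0,w_0,s_-,s_+>0$.

(ii) $P_X$ is supported on $\mathcal B_{R_X}$ and has a density that is at least $m_X>0$ on a ball $\mathcal B_{r_X}$ with $r_X>0$.

Under Assumption 1, LZB's Theorem 5 states that for $M\ge M_0$, with probability at least $1-\delta$, the population-level iterates satisfy
$$
\mathcal L(G^*)-\mathcal L(G_t)\le C'\{(1+\eta Ht)^{-2}+e^{-c't}\},\qquad t\ge0. \tag{2.1}
$$
The constants $C',c'$ depend on $d$, $r$ and the constants in the assumption.

### 2.2 Population-level bounds

For $a,b\in\mathbb R^d$, write $G_w^*=(1-w)\delta_a+w\delta_b$. Let $e_1,\dots,e_d$ be the standard basis.

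**Theorem 1.** Fix $d\ge3$ and $\delta\in(0,1)$, and let $r=1$ and $b=e_1/2$. There are a point $a$, a distribution $P_X$ and constants $c,C>0$ with the following properties. For $0<w\le c$, the pair $(G_w^*,P_X)$ satisfies Assumption 1 with $w_0=w$ and with all other constants independent of $w$. For every such $w$ and every $M\ge C$, with probability at least
$$
(1-\delta)\exp(-CMw^{d/2}),
$$
the population-level algorithm satisfies both of the following.

(i) No $G_t$ gives mass to the cap $\{z\in\mathcal B_1:z_1>1/4\}$, which contains $b$. For all large $t$, the cap contains no particle.

(ii) $\inf_{t\ge0}P_X(p_{G_t}-p^*)^2\ge cw^2$.

The next theorem shows that the exponent $Mw^{d/2}$ is the correct one.

**Theorem 2.** Let $d\ge1$ and suppose that Assumption 1 holds. For every $M\ge1$, the bound (2.1) holds with probability at least
$$
1-2^dK_0\exp(-cMw_0^{d/2}).
$$
Here $c>0$ depends only on $d$, $r$ and the constants in Assumption 1 other than $w_0$.

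Consider the model of Theorem 1 with $\delta=1/2$. Let $M_0(w,\delta')$ be the least integer such that, for every $M\ge M_0(w,\delta')$, we have $\mathcal L(G_t)\to\mathcal L(G_w^*)$ with probability at least $1-\delta'$. The two theorems give
$$
M_0(w,\delta')\asymp w^{-d/2}\log(1/\delta'),
$$
uniformly over small $w$ and $\delta'\le1/4$. The initialization argument of LZB asks for a particle within distance of order $w_0$ of each atom, which takes order $w_0^{-d}$ particles. That exponent can therefore be halved, and it cannot be reduced further.

**Remark 1 (Existing lower bounds).** The closest result is LZB's Proposition 1. For $d=1$ and one true atom, its proof gives an error of order $M^{-4}$ at one time of order $M^2$. It concerns the speed of convergence. Theorem 1 gives an error that persists forever. From their proof we borrow the idea of projecting out the first-order effect of moving the true atom and examining the sign of the remaining potential.

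Other negative results have different causes. Jin et al. [2016] trap EM for Gaussian mixtures when the number of fitted components equals the true number. Chizat [2022] observes that exponential dependence on $d$ is unavoidable in a class of problems broad enough to contain all smooth nonconvex minimization. Wang et al. [2026] show that Wasserstein–Fisher–Rao particle descent for Gaussian mixtures can have a suboptimal limit regardless of the particle count, when the particles are resampled from three observations. In Theorem 1, the kernel and the two atoms are fixed, and the initial particles become dense in the parameter space as $M$ grows.

**Remark 2 (Comparison with Gaussian mixtures).** For well-separated Gaussian mixtures, Zhou et al. [2025] prove that gradient EM with weight optimization converges with order $w_0^{-1}$ components, up to a logarithm. Their components are initialized from the data distribution, so this many are needed just to sample the rarest cluster. The initialization of RPG does not depend on the weights. Its dependence on $w_0$ comes from the subsequent motion.

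### 2.3 Sample-level bounds

Now let the $n$ observations be independent, with covariate distribution $P_X$ and regression function $p^*$. Probabilities refer to both the data and the initialization.

**Theorem 3.** Fix $\delta\in(0,1)$.

(i) Let $d\ge1$, $P_X(\mathcal B_{R_X})=1$ and $G^*\in\mathcal P(\mathcal B_{r-\tau_0})$, with $\tau_0>0$. For all $M\ge1$ and $n\ge2$, with probability at least $1-\delta$,
$$
\sup_{t\ge0}P_X(p_{G_t}-p^*)^2\le C\left\{M^{-4/d}+\frac{(\log n)^{d+1}}n\right\}.
$$
The constant $C$ depends only on $d,r,\tau_0,R_X,\delta$.

(ii) Let $d\ge3$ and $r=1$. There are $a,b,P_X$ as in Theorem 1 and constants $c,C>0$ such that, whenever $C\le M\le cn^{d/4}$, the following holds for some $w\asymp M^{-2/d}$. If $G^*=G_w^*$, then with probability at least $1-\delta$,
$$
\inf_{t\ge0}P_X(p_{G_t}-p^*)^2\ge cM^{-4/d}.
$$

Part (i) uses only the initial reweighting and the monotonicity of the likelihood. It is a random-grid version of the familiar discretization bounds for the NPMLE; see Jiang and Zhang [2009] and Soloff et al. [2025]. Part (ii) shows that no number of location updates, and no stopping rule, improves its worst-case order.

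In particular, the threshold above which RPG attains the error $(\log n)^{d+1}/n$ uniformly over the family $\{G_w^*\}$ has order $\{n/(\log n)^{d+1}\}^{d/4}$. The random grid $G_0$ has the same threshold. Hence the lower bound on the weights cannot be dropped from LZB's Theorem 6, where $M_0$ does not depend on $n$.

### 2.4 Lower bounds for fixed data

LZB's Theorem 4 shows that every dataset has a finite threshold above which $\ell_n(G_t)\to\ell_n(\widehat G_r)$ with high probability. Since $n+1$ atoms represent the NPMLE, one might hope to bound this threshold in terms of $n$.

**Theorem 4.** Fix $d\ge3$ and let $r=1$.

(i) For every $\delta\in(0,1)$, there are an integer $n$ and constants $R_X,c,C>0$ with the following property. For every $M\ge C$, there is a dataset of size $n$, with covariates in $\mathcal B_{R_X}$, on which
$$
\inf_{t\ge0}\{\ell_n(\widehat G_1)-\ell_n(G_t)\}\ge cM^{-4/d}
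$$
with probability at least $1-\delta$ over the initialization.

(ii) There are a model $(\delta_a,P_X)$ satisfying Assumption 1 and constants $c,C>0$ such that, whenever $C\le M\le cn^{d/4}$,
$$
\inf_{t\ge0}\{\ell_n(\widehat G_1)-\ell_n(G_t)\}\ge c/n
$$
with probability at least $c$ over the data and the initialization.

LZB's Theorem 6 bounds the empirical likelihood gap by an optimization term plus a statistical term. By part (ii), the latter cannot be replaced by $o(1/n)$ while $M_0$ stays independent of $n$, even for one true component.

**Remark 3 (Scope).** Our covariate distributions depend on $d$ and $\delta$ and are badly conditioned. The margin $\tau_0$ is fixed but small, and we do not optimize constants. The lower bounds show what can follow from Assumption 1. They make no claim about the isotropic Gaussian designs in LZB's simulations. We do not know whether they hold for $d\le2$.

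### 2.5 Discussion of the proof techniques

Near $\delta_a$, the potential is, up to an additive constant,
$$
g_G(z)\approx w\,k(b,z)-\int k(\beta,z)\,dG(\beta).
$$
Here $k$ is the Gram kernel of the sigmoid features after their linear part at $a$ has been projected out. If the nearest particle is at distance $D$ from $a$, the integral is at least of order $D^2$. It dominates the first term when $w\ll D^2$. Since $D\asymp M^{-1/d}$, this explains the threshold.

**Sweeping and trapping.** Appendix A constructs a design for which the integral pushes particles out of a cap containing $b$. In a thin slab along the base of the cap, the term $wk(b,\cdot)$ also pushes them away from $b$. The two terms then agree in sign, so the slab remains a barrier after the fit to $a$ has become accurate.

**The sweep finishes in time.** The force that empties the cap weakens as particles approach $a$. We make the design weak in some directions. The initial particles then fit $\delta_a$ much better than their distance from $a$ would suggest, and the cap empties before any of them can reach $a$.

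**Control for all time.** The main error in the displayed approximation is of order $|\nabla g_G(a)|$. Whenever this gradient is large, the likelihood increases quickly. A telescoping argument bounds its total effect on every interval of time, for every $H$.

## Appendix

Appendix A constructs the model, and Appendix B analyzes the iterates. The lower bounds are completed in Appendix C, and the upper bounds are proved in Appendix D. We use three facts from LZB.

* **(F1)** (Their Appendix F.4.2.) For admissible $\eta$ and any fixed weights, a location update $\beta_j\mapsto\beta_j^+$ increases $\ell\in\{\ell_n,\mathcal L\}$ by at least $(2\eta)^{-1}\sum_j\omega_j|\beta_j^+-\beta_j|^2$.
* **(F2)** (Their Appendix D.1.) After a reweighting, $g_G(\beta_j)\le\int g_G\,dG$ for every $j$, with equality if $\omega_j>0$.
* **(F3)** (Their Theorem 1.) In the supremum norm on $\mathcal B_{R_X}$, the class $\{p_G:G\in\mathcal P(\mathcal B_r)\}$ has $\varepsilon$-entropy at most $C\log^{d+1}(C/\varepsilon)$ for $\varepsilon\le1$, where $C=C(d,r,R_X)$.

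In Appendices A–C, we take $r=1$, $\mathcal B=\mathcal B_1$ and $b=e_1/2$. We write $\partial_1=\partial/\partial z_1$.

## A Construction of the model

### A.1 The reduced kernel

Fix $a\in\mathcal B$, a number $\kappa>0$, and a distribution $P_X$ with bounded support and nonsingular second-moment matrix. Put $d\mu(x)=\kappa\sigma'(x^\top a)\,dP_X(x)$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Define
$$
f_\beta(x)=\frac{\sigma(x^\top\beta)-\sigma(x^\top a)}{\sigma'(x^\top a)}=:x^\top(\beta-a)+\chi_\beta(x).
$$
The remainder $\chi_\beta$ and its $\beta$-gradient vanish at $\beta=a$. With $\mathcal I=\int xx^\top d\mu$, set
$$
\varphi(\beta)=\mathcal I^{-1}\!\int xf_\beta\,d\mu,\qquad
\Phi_\beta(x)=f_\beta(x)-x^\top\varphi(\beta),\qquad
k(\beta,z)=\langle\Phi_\beta,\Phi_z\rangle .
$$
Thus $\Phi_\beta$ is the part of $f_\beta$ orthogonal to the linear functions, and $\varphi(\beta)=\beta-a+O(|\beta-a|^2)$. Moreover,
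$$
k(\beta,z)=\int\chi_\beta\chi_z\,d\mu-\Big(\int x\chi_\beta\,d\mu\Big)^{\!\top}\mathcal I^{-1}\Big(\int x\chi_z\,d\mu\Big). \tag{A.1}
$$

**Proposition 1.** Let $d\ge3$. There are a point $a$ with $1/2\le|a|<1$ and $|a\pm b|\ge1$, numbers $0<e_1^\top a<h_1<h_2<1/4$, and $K\ge1$ with the following property. Put
$$
S=\{z\in\mathcal B:z_1\le h_2\},\qquad Z=\{z\in\mathcal B:z_1\ge h_1\}.
$$
For every sufficiently small $\gamma>0$, there are $P_X$, $\kappa$, a constant $c_\gamma>0$ and a continuous function $V$ on $\mathcal B$ such that:

* **(T1)** $K^{-1}V(\beta)V(z)\le k(\beta,z)\le KV(\beta)V(z)$ and $\|\nabla_z^2k(\beta,z)\|_{\rm op}\le KV(\beta)$, for $\beta,z\in\mathcal B$;
* **(T2)** $\partial_1k(\beta,z)\ge V(\beta)/K$, for $\beta\in S$ and $z\in Z$;
* **(T3)** $\partial_1k(b,z)\le-1/K$, for $z\in S\cap Z$;
* **(T4)** $c_\gamma|\zeta|^2\le V(a+\zeta)\le K(\zeta_1^2+\zeta_2^2+\gamma^2|\zeta|^2)$, for $a+\zeta\in\mathcal B$.

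The distribution $P_X$ can be chosen to satisfy Assumption 1(ii). Alternatively, it can be chosen to have finite support and rational masses, with $\sigma(x^\top a)$ rational at each support point.

It is essential that $K$ does not depend on $\gamma$. We first obtain (T1)–(T4) for a kernel of rank two, and then approximate that kernel by a design.

### A.2 A kernel of rank two

For $s>0$, let
$$
\psi_s(t)=\frac{\sigma(t)-\sigma(-s)}{\sigma'(s)}-(t+s),\qquad
\psi_s'(t)=\frac{\sigma'(t)}{\sigma'(s)}-1>-1 .
$$
This function decreases on $(-\infty,-s)$, increases on $(-s,s)$, and decreases on $(s,\infty)$. It satisfies $\psi_s(-s)=\psi_s'(-s)=0<\psi_s''(-s)$. Consequently, if $T>-s$ and $\psi_s(T)>0$, then on each bounded subset of $(-\infty,T]$ there is $c>0$ with
$$
\psi_s(t)\ge c(t+s)^2. \tag{A.2}
$$
We may always take $T=2s$. Indeed, $\psi_s(2s)=2\sinh s+\tanh s-3s$. This expression vanishes at zero, and its derivative $2\cosh s+\cosh^{-2}s-3$ is positive by the arithmetic–geometric mean inequality.

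**Parameters.** Let $\theta=1/100$ and let $N$ be large. In this subsection, $o(1)$ refers to $N\to\infty$, uniformly in $0<\gamma\le1/N$. Set
$$
N_1=N,\qquad N_2=N^{1/2},\qquad N_3=N^2,\qquad \alpha=\frac{\log(2N)}N,
$$
$$
s_1=\log(2N_1),\qquad s_2=3\alpha N_2,\qquad s_3=\log(2N_3),
$$
$$
a=\alpha e_1+(1-1/N)e_2,\qquad h_1=\alpha+\theta/N,\qquad h_2=\alpha+1.1\,\theta/N .
$$
The requirements on $a,h_1,h_2$ hold for large $N$. For $m=2,3$, let $\nu_m=(\alpha+s_m/N_m)/(1-1/N)$. Then
$$
\nu_2=(4+o(1))\alpha,\qquad \nu_3=\alpha+O(N^{-2}\log N).
$$
Define $d$ linearly independent vectors by
$$
\xi_1=-Ne_1,\quad \xi_2=N_2(e_1-\nu_2e_2),\quad \xi_3=N_3(e_1-\nu_3e_2)+\gamma e_3,\quad \xi_m=\xi_1+\gamma e_m\ \ (m\ge4).
$$
For $m\ge4$, put $N_m=N_1$ and $s_m=s_1$. Then $\xi_m^\top a=-s_m$ for every $m$.

Let $B_m(z)=\psi_{s_m}(\xi_m^\top z)/N_m$, and let $\bar B$ be the average of $B_m$ over $m\notin\{2,3\}$. Define the planar map
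$$
\Psi(z)=\bar B(z)\,(16,8)+B_2(z)\,(15,0)+\theta B_3(z)\,(9,12).
$$
We take $V=|\Psi|$ and $k^0(\beta,z)=\Psi(\beta)\cdot\Psi(z)$.

**Signs.** For $m\ne2$, we have $N_m\sigma'(s_m)\to1/2$, and hence $\psi_{s_m}(1.5N_m)/N_m\to1/2$. Also $|\xi_m|\le1.5N_m$. For $z\in S$,
$$
\xi_2^\top z\le N_2(h_2+\nu_2)=(5+o(1))\alpha N_2<2s_2 .
$$
By (A.2), for each large $N$ there is $c>0$ such that
$$
B_m(z)\ge c\{\xi_m^\top(z-a)\}^2\quad\text{on }\mathcal B\text{ if }m\ne2,\text{ and on }S\text{ if }m=2. \tag{A.3}
$$
In particular, $\Psi(S)$ lies in the cone generated by the unit vectors $q_1=(1,0)$ and $q_2=(3/5,4/5)$.

**Derivatives.** Uniformly on $Z$,
$$
\partial_1\bar B(z)=1-e^{-N(z_1-\alpha)}+o(1).
$$
Thus $\partial_1\bar B\ge0.99\,\theta$ on $Z$, and $\partial_1\bar B\le1.1\,\theta$ on $S\cap Z$. If $z_1\ge2\alpha$, then $\partial_1\bar B=1-o(1)$.

For $m=2,3$, we have $\partial_1B_m=\sigma'(\xi_m^\top z)/\sigma'(s_m)-1>-1$. If $0\le z_1\le2\alpha$, then $\xi_2^\top z$ and $s_2$ are both $o(1)$, so $\partial_1B_2=o(1)$. On $Z$,
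$$
\xi_3^\top z\ge N^2(h_1-\nu_3)-1=\theta N-O(\log N),
$$
so $\partial_1B_3=-1+o(1)$.

**Condition (T2).** Direct calculation gives
$$
q_1\cdot\partial_1\Psi=16\,\partial_1\bar B+15\,\partial_1B_2+9\theta\,\partial_1B_3,
$$
$$
q_2\cdot\partial_1\Psi=16\,\partial_1\bar B+9\,\partial_1B_2+15\theta\,\partial_1B_3 .
$$
Both expressions are at least $0.84\,\theta-o(1)$ when $h_1\le z_1\le2\alpha$. Both are at least $1-15\theta-o(1)$ when $z_1\ge2\alpha$. Hence
$$
q_1\cdot\partial_1\Psi\ge\theta/2,\qquad q_2\cdot\partial_1\Psi\ge\theta/2\qquad\text{on }Z. \tag{A.4}
$$
For $\beta\in S$, write $\Psi(\beta)$ as a nonnegative combination of $q_1$ and $q_2$. The coefficients sum to at least $V(\beta)$, so $\partial_1k^0(\beta,z)\ge\theta V(\beta)/2$ on $Z$.

**Condition (T3).** Substitution gives $\bar B(b)\to1/2$, $B_2(b)\to-1/2$ and $B_3(b)\to3/2$. Thus $\Psi(b)\to(0.635,\,4.18)$. On $S\cap Z$,
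$$
\partial_1\Psi=(16\,\partial_1\bar B-9\theta,\ 8\,\partial_1\bar B-12\theta)+o(1),
$$
which is coordinatewise at most $\theta(8.6,-3.2)+o(1)$. Therefore $\partial_1k^0(b,z)\le-7\theta$ for large $N$.

We now fix $N$ so that all the preceding inequalities hold. The derivatives of $\Psi$ on $\mathcal B$ are then bounded independently of $\gamma$.

**Condition (T1).** The second coordinate $\Psi_2$ is nonnegative on $\mathcal B$ by (A.3). On $S$, we have $\Psi_1\ge\frac35V$. For $z\in Z$, replace the first coordinate of $z$ by $h_1$ to obtain $z'\in S$. By (A.4),
$$
\Psi_1(z)\ge\tfrac35V(z')+\tfrac\theta2(z_1-h_1),\qquad
V(z)\le V(z')+(z_1-h_1)\sup_{\mathcal B}|\partial_1\Psi|. \tag{A.5}
$$
So $\Psi_1\ge cV$ on all of $\mathcal B$, with $c>0$ independent of $\gamma$. It follows that $k^0(\beta,z)\ge c^2V(\beta)V(z)$. The two upper bounds in (T1) follow from Cauchy–Schwarz.

**Condition (T4).** The upper bound follows from $|\psi_s(t)|\le(t+s)^2/\sigma'(s)$ and the form of the $\xi_m$. On $S$, the lower bound follows from (A.3) and linear independence. Outside $S$, (A.5) gives $V\ge\theta(h_2-h_1)/2$.

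### A.3 Proof of Proposition 1

Let $\boldsymbol\psi(\beta)\in\mathbb R^d$ have entries $\chi_\beta(\xi_m)=\psi_{s_m}(\xi_m^\top\beta)$. Then $k^0(\beta,z)=\boldsymbol\psi(\beta)^\top Q\boldsymbol\psi(z)$ for a positive semidefinite matrix $Q$ of trace $O(1/N)$. We may assume that $N$ was chosen so that $Q\prec I$. Let $A$ be the invertible matrix with rows $\xi_m^\top$, and put
$$
\Sigma=A^\top Q(I-Q)^{-1}A,\qquad\text{so that}\qquad A(A^\top A+\Sigma)^{-1}A^\top=I-Q .
$$
For $\varsigma>0$, define
$$
\mu_\varsigma=\sum_{m=1}^d{\rm Unif}(\xi_m+\mathcal B_\varsigma)+\frac{d+2}{\varsigma^2}\,{\rm Unif}\big(\varsigma(\Sigma+\varsigma I)^{1/2}\mathcal B\big).
$$
The last term has second-moment matrix $\Sigma+\varsigma I$, so $\mathcal I\to A^\top A+\Sigma$ as $\varsigma\to0$. As $x\to0$, the function $\chi_\beta(x)$ and its $\beta$-derivatives are $O(|x|^2)$. The last term therefore contributes $O(\varsigma)$ to each integral involving $\chi$ in (A.1). Consequently,
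$$
k(\beta,z)\longrightarrow\boldsymbol\psi(\beta)^\top\{I-A(A^\top A+\Sigma)^{-1}A^\top\}\boldsymbol\psi(z)=k^0(\beta,z)
$$
in $C^4(\mathcal B\times\mathcal B)$.

Both kernels vanish to second order at $a$ in each argument. Taylor's formula and the lower bound in (T4) give, as $\varsigma\to0$,
$$
|k-k^0|\le o(1)V(\beta)V(z),\qquad \|\nabla_z^j(k-k^0)\|\le o(1)V(\beta)\quad(j=1,2).
$$
Hence (T1)–(T3) hold for $k$ when $\varsigma$ is small, with $K$ equal to twice a constant valid for $k^0$. Choose $\kappa$ so that $dP_X=d\mu_\varsigma/\{\kappa\sigma'(x^\top a)\}$ is a probability distribution. It satisfies Assumption 1(ii).

For the finite version, keep $\kappa$ fixed. Points at which $\sigma(x^\top a)$ is rational are dense. Thus $P_X$ is a weak limit of distributions of the required form, supported in a common ball. By (A.1), their kernels converge in $C^4$. The same argument applies after doubling $K$ once more. ∎

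## B The trapping argument

Fix a model from Proposition 1 and a radius $R_X$ that bounds all covariates in use. In Appendices B and C, replace $\ell,g_G,\eta$ by $\kappa\ell,\kappa g_G,\eta/\kappa$. This changes neither the iterates nor (F1)–(F2). The constants $c,C$ may depend on the model, including $\gamma$, but not on $w,M,H,\eta$ or the iteration.

For a function $\phi$ on $\mathcal B$, let $[\phi]_m=\max_{1\le j\le m}\sup_{\mathcal B}\|\nabla^j\phi\|_{\rm op}$. Put
$$
F_G=\int f_\beta\,dG(\beta),\qquad W_G=wf_b-F_G,\qquad \rho(G)=\|F_G\|+w\|f_b\|,\qquad y(G)=\int V\,dG .
$$
Let $g_G^{\rm pop}$ be the population potential under $(G_w^*,P_X)$.

**Proposition 2.** There are $c_*>0$ depending only on $K$, and $\epsilon,c>0$ depending on the model, with the following property. Run RPG on $\ell\in\{\mathcal L,\ell_n\}$. Suppose that, for some $D>0$:

* **(H1)** every point of $\mathcal B$ is within $\epsilon$ of an initial particle;
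* **(H2)** no initial particle is within $D$ of $a$;
* **(H3)** some $\widetilde G$ supported on the initial particles has $\|F_{\widetilde G}\|\le c_*D^2$;
* **(H4)** $0<w\le\epsilon D^2$, and $[g_G-g_G^{\rm pop}]_3\le\epsilon\rho(G)$ for every $G\in\mathcal P(\mathcal B)$.

Then every $G_t$ is supported on $S$, and all particles lie in $S$ for all large $t$. For every $t\ge0$,
$$
P_X(p_{G_t}-p_{G_w^*})^2\ge cw^2,\qquad \ell(G_w^*)-\ell(G_t)\ge cw^2 .
$$

In this appendix, $o(1)$ refers to $\epsilon\to0$, uniformly over all runs satisfying (H1)–(H4). Note that (H1) and (H2) imply $D\le\epsilon$.

### B.1 Local expansions

Integrating (T1) in both arguments gives
$$
y(G)/K\le\Big\|\int\Phi_\beta\,dG(\beta)\Big\|\le Ky(G). \tag{B.1}
$$
The middle term is at most $\|F_G\|$. So (T4) gives $\int|\beta-a|^2dG\le C\|F_G\|$. Since $F_G(x)=x^\top\int(\beta-a)\,dG+\int\chi_\beta(x)\,dG$ and $\mathcal I$ is nonsingular, we also have $|\int(\beta-a)\,dG|\le C\|F_G\|$. Taylor's formula now yields
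$$
\Big|\int\phi\,dG-\phi(a)\Big|\le C[\phi]_2\|F_G\| . \tag{B.2}
$$

By the definition of the potential,
$$
g_G^{\rm pop}(z)-g_G^{\rm pop}(a)=\int\frac{\sigma'(x^\top a)}{p_G(1-p_G)}\,W_Gf_z\,d\mu .
$$
The ratio in the integrand is $1+O(|F_G(x)|)$, and $\|W_G\|\le\rho(G)$. Together with (H4), this gives
$$
g_G(z)-g_G(a)=\langle W_G,f_z\rangle+R_G(z),\qquad [R_G]_3\le C\rho(G)^2+\epsilon\rho(G), \tag{B.3}
$$
with $R_G(a)=0$. In particular, $[g_G]_3\le C\rho(G)$.

Along the segment $G(s)=(1-s)\delta_a+sG$, we have $F_{G(s)}=sF_G$ and
$$
\frac d{ds}\ell(G(s))=\int\{g_{G(s)}-g_{G(s)}(a)\}\,dG .
$$
Integrating in $s$ and using (B.2)–(B.3), we obtain
$$
\ell(G)-\ell(\delta_a)=w\langle f_b,F_G\rangle-\tfrac12\|F_G\|^2+O\big(\{\rho(G)+\epsilon\}\rho(G)^2\big). \tag{B.4}
$$

Define the convex function $U(G)=\ell(\delta_a)-\ell(G)+2w^2\|f_b\|^2$. For $s,t\ge0$,
$$
\tfrac16(s+t)^2\le\tfrac12s^2\pm st+2t^2\le2(s+t)^2 .
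$$
By (B.4), there is therefore a constant $\rho_*>0$ such that, for small $\epsilon$,
$$
\rho(G)^2/9\le U(G)\le4\rho(G)^2\qquad\text{whenever }\rho(G)\le\rho_*. \tag{B.5}
$$

Number all location updates consecutively by $i=0,1,\dots$, and let $G^i$ be the distribution used in update $i$. Thus $G_t=G^{tH}$. By (F1), $U(G^i)$ is nonincreasing, and it is at most $U(\widetilde G)=o(1)$.

We claim that (B.5) applies to every $G^i$. Otherwise, the segment from $\delta_a$ to $G^i$ contains a point with $\rho=\rho_*$. At that point $U\ge\rho_*^2/9$, whereas $U\le o(1)$ at both endpoints. This contradicts convexity.

Write
$$
u_i=\sqrt{U(G^i)},\quad y_i=y(G^i),\quad g_i=g_{G^i},\quad v_i=\nabla g_i(a),\quad \lambda_i=\sup_{\mathcal B}\|\nabla^2g_i\|_{\rm op}.
$$
By (B.5), (H3) and (H4),
$$
\rho(G^i)/3\le u_i\le2\rho(G^i),\qquad cw\le u_i\le u_0\le3c_*D^2 . \tag{B.6}
$$

Differentiating (B.3) at $a$ gives $\int xW_{G^i}\,d\mu=v_i+o(u_i)$. Substituting $f_z=\Phi_z+x^\top\varphi(z)$ into (B.3) therefore shows that
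$$
\Big[g_i-wk(b,\cdot)+\int k(\beta,\cdot)\,dG^i(\beta)\Big]_2\le C|v_i|+o(u_i). \tag{B.7}
$$
The projection of $W_{G^i}$ on the linear functions has norm at most $C|v_i|+o(u_i)$. By (B.1), its orthogonal part has norm at most $Ky_i+Cw$. Also by (B.1), $y_i+wV(b)\le K\rho(G^i)\le3Ku_i$. Combining these bounds with (B.6), (B.7) and (T1) gives
$$
u_i\le3Ky_i+C(w+|v_i|),\qquad \lambda_i\le4K^2u_i+C|v_i| . \tag{B.8}
$$

### B.2 The cumulative effect of the gradient at $a$

The next lemma telescopes the square root of the objective, as in length estimates of Łojasiewicz type [Absil et al., 2005].

**Lemma 1.** For small $\epsilon$ and every finite set $I$ of update indices,
$$
\sum_{i\in I}\eta|v_i|\le\sqrt{u_0}\,\Big(1+2\sum_{i\in I}\eta u_i\Big).
$$

*Proof.* Let $\Delta_i=\sum_j\omega_j(\beta_j^+-\beta_j)$ be the mean displacement in update $i$. Every particle moves by at most $C\eta u_i=o(1)$. The projection is therefore inactive for particles within $(1-|a|)/2$ of $a$. The other particles have total weight $O(u_i)$. Applying (B.2) to the coordinates of $\nabla g_i$ gives
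$$
\Delta_i=\eta\int\nabla g_i\,dG^i+O(\eta u_i^2)=\eta v_i+O(\eta u_i^2).
$$
By (F1) and Jensen's inequality,
$$
|\Delta_i|^2\le2\eta(u_i^2-u_{i+1}^2)\le4\eta u_i(u_i-u_{i+1}).
$$
Hence $|\Delta_i|\le\sqrt{u_0}\,\eta u_i+(u_i-u_{i+1})/\sqrt{u_0}$. Sum over $I$, and use $Cu_i\le\sqrt{u_0}$. ∎

### B.3 Proof of Proposition 2

Set $L=10K^2$ and $\Lambda=4K^2(L+1)+1$. Define $c_*$ by
$$
(2L+3)\sqrt{3c_*}=e^{-2\Lambda}/2 .
$$
Let $i_*$ be the first index with $\sum_{i<i_*}\eta u_i\ge L$. It is finite because $u_i\ge cw$, and the sum is at most $L+1$. Lemma 1, (B.6) and (B.8) give
$$
\sum_{i<i_*}\eta|v_i|\le e^{-2\Lambda}D/2,\qquad \sum_{i<i_*}\eta\lambda_i\le\Lambda . \tag{B.9}
$$
We also have $\eta\lambda_i\le1/2$ for all $i$ when $\epsilon$ is small.

**Step 1: no particle reaches $a$ by time $i_*$.** Each update satisfies
$$
|\beta^+-a|\ge(1-\eta\lambda_i)|\beta-a|-\eta|v_i| .
$$
By (H2) and (B.9), all particles remain at distance at least $e^{-2\Lambda}D/2$ from $a$ for $i\le i_*$. By (T4), $y_i\ge cD^2$, and thus $u_i\ge cD^2$. Now (H4) and (B.8) give
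$$
w=o(u_i),\qquad u_i\le4Ky_i+C|v_i|\qquad(i\le i_*). \tag{B.10}
$$

**Step 2: reweightings up to time $i_*$ give no weight to $Z$.** Let $i\le i_*$ be a multiple of $H$. We first show that $|v_i|=o(u_i)$. Assume $v_i\ne0$, and put $z^i=a+\sqrt\epsilon\,v_i/|v_i|$. Define $z^{i-1},\dots,z^0$ successively by
$$
z^{l+1}=z^l+\eta\nabla g_l(z^l).
$$
These points exist. If $|z^{l+1}-a|\le(1-|a|)/2$, then $z\mapsto z^{l+1}-\eta\nabla g_l(z)$ is a contraction of the ball of radius $(1-|a|)/2$ about $z^{l+1}$. Its fixed point satisfies
$$
(1-\eta\lambda_l)|z^l-a|\le|z^{l+1}-a|+\eta|v_l| .
$$
By (B.9), $|z^l-a|\le e^{2\Lambda}\sqrt\epsilon+D/2=o(1)$, so the construction continues down to $l=0$.

By (H1), some initial particle is within $\epsilon$ of $z^0$. Update $l$ is $(1+\eta\lambda_l)$-Lipschitz, so at time $i$ this particle $\beta$ is within $e^\Lambda\epsilon$ of $z^i$. Taylor's formula, (F2) and (B.2) give
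$$
(\sqrt\epsilon-e^\Lambda\epsilon)|v_i|-C\epsilon u_i\le g_i(\beta)-g_i(a)\le\int g_i\,dG^i-g_i(a)\le Cu_i^2 .
$$
Since $u_i\le3c_*\epsilon^2$, we obtain $|v_i|\le C\sqrt\epsilon\,u_i$.

Now (B.10) gives $y_i\ge u_i/(5K)$. For $z\in Z$, (B.2), (B.7) and (T1) imply
$$
g_i(z)-\int g_i\,dG^i\le-V(z)y_i/K+o(u_i).
$$
This is negative, because $V$ is bounded away from zero on $Z$. By (F2), every particle in $Z$ receives weight zero.

**Step 3: two drift inequalities.** Suppose that $G^i$ is supported on $S$. By (B.7), (T2) and (B.10),
$$
\partial_1g_i(z)\le-\frac{u_i}{5K^2}+C|v_i|\qquad(z\in Z,\ i\le i_*). \tag{B.11}
$$
By (B.7), (T2), (T3) and (B.8), at every time $i$,
$$
\partial_1g_i(z)\le-\frac{w+y_i}K+C|v_i|+o(u_i)\le-cu_i+C|v_i|\qquad(z\in S\cap Z). \tag{B.12}
$$
Projection onto $\mathcal B$ multiplies a vector by a number in $(0,1]$. So if a particle at $z$ lands in $Z$ after update $i$, its first coordinate has increased by at most $\eta\,\partial_1g_i(z)$.

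**Step 4: the cap empties and stays empty.** Call a particle *captured* at time $i$ if it was outside $Z$ at some time $l\le i$. We prove the following by induction on $i$:

(a) every captured particle lies in $S$;

(b) if $i\ge i_*$, every particle is captured;

(c) every particle of positive weight is captured.

Assume these statements at all times $l<i$. Then each $G^l$ with $l<i$ is supported on $S$, so Step 3 applies to it.

For (a), consider a captured particle that lies in $Z$ at time $i$. Let $l_0$ be the last earlier time at which it was outside $Z$. At times $l_0<l<i$, it lies in $S\cap Z$. By (B.12) and Lemma 1, its first coordinate at time $i$ is at most
$$
h_1+C\eta u_0+\sum_{l_0<l<i}\eta(-cu_l+C|v_l|)
\le h_1+C\sqrt{u_0}-(c-2C\sqrt{u_0})\sum_{l_0<l<i}\eta u_l .
$$
For small $\epsilon$, this is less than $h_2$, whatever the length of the interval.

For (b), it suffices to treat $i=i_*$. A particle that is not captured has remained in $Z$ throughout. By (B.9) and (B.11), its first coordinate at time $i_*$ is at most $1-L/(5K^2)+o(1)=-1+o(1)$. This is impossible in $Z$.

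For $i\ge i_*$, statement (c) follows from (b). For $i<i_*$, it follows from Step 2 applied to the most recent reweighting. This completes the induction and proves the assertions about $S$.

**Step 5: the error.** Let $G=G_t$, and take $z=h_1e_1\in S\cap Z$. Since $G$ is supported on $S$, conditions (T2) and (T3) give
$$
-\langle W_G,\partial_1\Phi_z\rangle=\int\partial_1k(\beta,z)\,dG(\beta)-w\,\partial_1k(b,z)\ge w/K .
$$
Hence $\|W_G\|\ge cw$. Since $p_{G_w^*}-p_G=\sigma'(x^\top a)W_G$, the bound on the squared error follows.

We also obtain $\rho(G)\le\|W_G\|+2w\|f_b\|\le C\|W_G\|$, while $\rho(G_w^*)\le2\rho(G)$. Applying (B.4) to $G_w^*$ and to $G$ gives
$$
\ell(G_w^*)-\ell(G)=\tfrac12\|W_G\|^2+o(\rho(G)^2)\ge cw^2 .\qquad∎
$$

## C Proofs of the lower bounds

### C.1 Random initialization

**Lemma 2.** Fix $d\ge3$ and $\delta\in(0,1)$. Let $\gamma$ be sufficiently small in terms of $d$ and $\delta$. Take either model from Proposition 1, with $\epsilon$ from Proposition 2. There are $D_1,M_1>0$ such that, for $M\ge M_1$ and $\{\delta/(4M)\}^{1/d}\le D\le D_1$, conditions (H1)–(H3) hold with probability at least
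$$
(1-\delta/2)(1-D^d)^M .
$$

*Proof.* For $D\le1-|a|$, condition (H2) has probability $(1-D^d)^M$. Condition on it. The particles are then independent and uniform on $\mathcal B\setminus(a+\mathcal B_D)$.

Put $l=K^{-1}D\sqrt{c_*/(d+2)}$. Consider the $2^d$ boxes, one for each choice of signs, that make up
$$
\Big\{a+\zeta:\ \tfrac l2\le|\zeta_m|\le l\ \ (m\le2),\quad \tfrac l{2\gamma}\le|\zeta_m|\le\tfrac l\gamma\ \ (m\ge3)\Big\}.
$$
The ratio $l/D$ depends only on $d$. For small $\gamma$, the boxes are disjoint from $a+\mathcal B_D$. For small $D_1$, they lie in $\mathcal B$. Each then has probability at least $c_1D^d\gamma^{2-d}$, where $c_1$ depends only on $d$. The probability that some box is empty is at most
$$
2^d\exp(-c_1\gamma^{2-d}\delta/4).
$$
Since $d\ge3$, this is at most $\delta/4$ for small $\gamma$.

Suppose that every box is occupied, and select one particle from each. On the boxes, $\varphi(a+\zeta)=\zeta+O(D^2)$. For small $D_1$, the selected values of $\varphi$ therefore occupy all $2^d$ open orthants. No linear functional is positive on all of them, so their convex hull contains zero. Choose $\widetilde G$ on these particles with $\int\varphi\,d\widetilde G=0$. Then $F_{\widetilde G}=\int\Phi_\beta\,d\widetilde G$. By (B.1) and (T4),
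$$
\|F_{\widetilde G}\|\le K^2(d+2)l^2=c_*D^2,
$$
which is (H3).

Finally, cover $\mathcal B$ by finitely many balls of radius $\epsilon/2$ with centers in $\mathcal B$. For small $D_1$, each has conditional probability bounded away from zero. For large $M_1$, all are occupied with probability at least $1-\delta/4$. This gives (H1). ∎

The constants are thus chosen in the order $K$, $c_*$, $\gamma$, $P_X$, $\epsilon$, $D_1$, $M_1$. Put
$$
D_M=\{\delta/(4M)\}^{1/d},\qquad w_M=\epsilon D_M^2\asymp M^{-2/d}.
$$
For all large $M$, Lemma 2 and Bernoulli's inequality give
$$
\mathbb P\{\text{(H1)–(H3) hold with }D=D_M\}\ge1-3\delta/4 . \tag{C.1}
$$

### C.2 Proof of Theorem 1

Use the model of Proposition 1 that has a density. For $w\le1/2$, Assumption 1 holds with $K_0=2$, $w_0=w$, $s_-=s_+=1$ and $\tau_0=1-|a|$.

Take $D=\max\{D_M,\sqrt{w/\epsilon}\}$. For small $w$ and large $M$, we have $D\le D_1$ and
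$$
(1-D^d)^M\ge(1-\delta/4)\exp\{-2M(w/\epsilon)^{d/2}\}.
$$
Condition (H4) holds at the population level. Lemma 2 and Proposition 2 prove the theorem, since $h_2<1/4$. ∎

### C.3 Proofs of Theorem 3(ii) and Theorem 4(ii)

Use the same model, and draw the data under $G_w^*$. Let $\Xi_n=\sup_G[g_G-g_G^{\rm pop}]_3$. Up to a constant, $\Xi_n$ is the largest deviation between the sample and population means of the functions
$$
(x,y)\mapsto\frac{y-p_G(x)}{p_G(x)\{1-p_G(x)\}}\,\partial_z^{\mathbf j}\sigma(x^\top z),\qquad G\in\mathcal P(\mathcal B),\ z\in\mathcal B,\ 1\le|\mathbf j|\le3 .
$$
These functions are uniformly bounded. They are Lipschitz in $z$ and, in the supremum norm, in $p_G$. By (F3), their uniform entropy integral is finite. The maximal inequality [van der Vaart and Wellner, 1996, Theorem 2.14.1] gives $\mathbb E\,\Xi_n\le Cn^{-1/2}$, uniformly in $w$.

Recall that $\rho(G)\ge w\|f_b\|$. By Markov's inequality, there is a constant $A_0$ such that the second part of (H4) holds with probability at least $1-\delta/4$ whenever $w\ge A_0n^{-1/2}$. Together with (C.1), this shows that for large $M$,
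$$
\mathbb P\{\text{(H1)–(H4) hold with }D=D_M\}\ge1-\delta\qquad\text{if }A_0n^{-1/2}\le w\le w_M. \tag{C.2}
$$
This range of $w$ is nonempty when $M\le cn^{d/4}$. Taking $w=w_M$ and applying Proposition 2 proves Theorem 3(ii).

For Theorem 4(ii), take $\delta=1/2$ and $w=A_0n^{-1/2}$. Let $E$ be the event in (C.2). It is a set of datasets and initializations, and on it Proposition 2 gives
$$
\ell_n(\widehat G_1)-\ell_n(G_t)\ge\ell_n(G_w^*)-\ell_n(G_t)\ge c/n\qquad\text{for all }t .
$$
Let $\mathbb P_w$ and $\mathbb P_0$ be the joint laws of the data and the initialization under $G_w^*$ and $\delta_a$. The $\chi^2$-divergence for one observation is at most $Cw^2$. By Cauchy–Schwarz,
$$
\tfrac14\le\mathbb P_w(E)^2\le\mathbb P_0(E)(1+Cw^2)^n\le\mathbb P_0(E)\,e^{CA_0^2}.
$$
Thus $\mathbb P_0(E)$ is bounded away from zero. ∎

### C.4 Proof of Theorem 4(i)

Use the finitely supported model of Proposition 1. Write $P_X=\sum_j(n_j/n)\delta_{\bar x_j}$, with $n$ chosen so that all $n_j$ and $n_j\sigma(\bar x_j^\top a)$ are integers. Put $R_X=1+\max_j|\bar x_j|$. These choices do not depend on $M$.

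Let $w=w_M$. We have $|p_{G_w^*}(x)-\sigma(x^\top a)|\le w$ for every $x$. For large $M$, the intermediate value theorem therefore gives points $x_j=\bar x_j+t_ja$ such that
$$
|t_j|\le Cw,\qquad p_{G_w^*}(x_j)=\sigma(\bar x_j^\top a).
$$
Form a dataset with $n_j$ observations at $x_j$, of which $n_j\sigma(\bar x_j^\top a)$ have response one. Its potential satisfies
$$
g_G(z)-g_G^{\rm pop}(z)=\kappa\sum_j\frac{n_j}n\{T(x_j,z)-T(\bar x_j,z)\},
$$
where
$$
T(x,z)=\frac{p_{G_w^*}(x)-p_G(x)}{p_G(x)\{1-p_G(x)\}}\,\sigma(x^\top z).
$$
Apply (B.2), for both $G$ and $G_w^*$, to $\beta\mapsto\sigma(x^\top\beta)$ and to its $x$-gradient. It shows that $p_{G_w^*}-p_G$ and its $x$-gradient are $O(\rho(G))$ on $\mathcal B_{R_X}$. Hence
$$
[g_G-g_G^{\rm pop}]_3\le Cw\rho(G),
$$
and (H4) holds for large $M$. By (C.1) and Proposition 2, with probability at least $1-\delta$ we have $\ell_n(\widehat G_1)-\ell_n(G_t)\ge cw_M^2$ for all $t$. ∎

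## D Proofs of the upper bounds

Here $d\ge1$ and $r>0$ are arbitrary. Put $\varrho=\sigma(-rR_X)$ and $\Gamma(G)=\mathcal L(G^*)-\mathcal L(G)$. Pinsker's inequality and the $\chi^2$ bound on the Kullback–Leibler divergence give
$$
2P_X(p_G-p^*)^2\le\Gamma(G)\le\varrho^{-2}P_X(p_G-p^*)^2 . \tag{D.1}
$$

### D.1 Accuracy of a random grid

Let $\mathcal C$ be the convex set of functions $p_G$ with $G$ supported on the initial particles. Let $\mathsf d(\beta)$ be the distance from $p_{\delta_\beta}$ to $\mathcal C$ in the supremum norm on $\mathcal B_{R_X}$. Distance to a convex set is a convex function. So (D.1) gives a distribution $\widetilde G$ on the initial particles with
$$
\Gamma(\widetilde G)\le\varrho^{-2}\int\mathsf d(\beta)^2\,dG^*(\beta). \tag{D.2}
$$

Let $|\beta|\le r-\tau_0$ and $0<h\le\tau_0$. Suppose that each of the $2^d$ orthants of $\beta+\mathcal B_h$ contains a particle. Then $\beta$ is a convex combination of these particles. The linear terms in Taylor's formula cancel, so $\mathsf d(\beta)\le R_X^2h^2$. Therefore
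$$
\mathbb P\{\mathsf d(\beta)>R_X^2h^2\}\le2^d\exp\{-M(h/2r)^d\}. \tag{D.3}
$$

### D.2 Proof of Theorem 2

We use two further results of LZB, both under Assumption 1.

First, their denoising bound (Appendix E.2) states that
$$
\{P_X(p_G-p^*)^2\}^{1/2}\ge c_{\rm inv}\,\mathfrak a(G,G^*)\qquad\text{for all }G\in\mathcal P(\mathcal B_r), \tag{D.4}
$$
where $c_{\rm inv}>0$ depends only on $d$, $r$ and the constants in the assumption. The discrepancy $\mathfrak a(G,G^*)$ is a finite sum of terms $|\int\phi\,d(G-G^*)|$. The functions $\phi$ depend only on the locations of the true atoms and on $s_-,s_+,\tau_0$.

Second, their Proposition 5 and Appendix F.1 show that (2.1) holds whenever $\Gamma(G_0)\le\epsilon_0^2$. For a constant $c_{\rm inv}$ satisfying (D.4), their Appendix F.4.3 gives
$$
\epsilon_0=\min\Big\{c_{\rm inv},\ \frac{w_0c_{\rm inv}}{2(1+h_*^{-2})},\ \frac{\varrho^2c_{\rm inv}^2}{2C_{h_*}}\Big\},
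$$
where $h_*$ and $w_0C_{h_*}$ depend only on $c_{\rm inv},s_-,s_+,\tau_0,r,R_X$.

We check that $c_{\rm inv}$ can be chosen independently of $w_0$. Let $G^\circ$ be uniform on the true atoms. All weights of $(G^*+G^\circ)/2$ are at least $1/(2K_0)$. Apply (D.4) with this distribution as the truth and $(G+G^\circ)/2$ as the competitor. Both sides are exactly half of their values for the pair $(G,G^*)$. Thus the constant for $w_0=1/(2K_0)$ is valid for every $w_0$.

It follows that $\epsilon_0\ge c_2w_0$, with $c_2$ independent of $w_0$. Take
$$
h=\sqrt{w_0}\,\min\{\tau_0,\sqrt{\varrho c_2}/R_X\}.
$$
By (D.3) and a union bound, every true atom has $\mathsf d(\beta)\le R_X^2h^2$ with probability at least $1-2^dK_0\exp(-cMw_0^{d/2})$. On this event, (D.2) gives $\Gamma(G_0)\le\Gamma(\widetilde G)\le\epsilon_0^2$. ∎

### D.3 Proof of Theorem 3(i)

Since $\mathsf d\le1$, integrating (D.3) gives $\mathbb E\,\mathsf d(\beta)^2\le CM^{-4/d}$ for $|\beta|\le r-\tau_0$. By (D.2) and Markov's inequality, $\Gamma(\widetilde G)\le CM^{-4/d}$ with probability at least $1-\delta/2$.

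The log-likelihood ratio of $G$ to $G^*$ for one observation is bounded and Lipschitz in $p_G$. By (D.1), its second moment is at most $C\Gamma(G)$. Apply Bernstein's inequality on a $1/n$-net from (F3). With probability at least $1-\delta/2$, simultaneously for all $G\in\mathcal P(\mathcal B_r)$,
$$
|\ell_n(G)-\ell_n(G^*)+\Gamma(G)|\le\tfrac12\Gamma(G)+C\frac{(\log n)^{d+1}}n .
$$
By (F1) and the definition of reweighting, $\ell_n(G_t)\ge\ell_n(G_0)\ge\ell_n(\widetilde G)$ for every $t$. Hence
$$
\Gamma(G_t)\le3\Gamma(\widetilde G)+C\frac{(\log n)^{d+1}}n ,
$$
and (D.1) completes the proof. ∎
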